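# Density-on-scalar Single-index Quantile Regression from Finitely Many Pixels: Bahadur Representation and Sharp Sampling Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2022) obtained a uniform Bahadur representation and a root-$n$ Gaussian limit for the coefficient functions of a single-index quantile model with density responses. Their quantile restriction is imposed on estimated densities. We impose it on the true densities and determine how many pixels per subject these conclusions require. Each of $n$ subjects supplies about $n^\kappa$ conditionally independent pixels. The log quantile density curves have Hölder smoothness $\alpha\ge1$, their pointwise conditional distribution functions have smoothness $\gamma\ge2$, and the index satisfies regularity and identification conditions. When the error distribution is free of the covariates, a new estimator has the representation and the Gaussian limit for every $\kappa>1/\alpha$. Under heteroscedasticity the condition becomes $\kappa>\max\{1/\alpha,(2\alpha+1)/(2\alpha\gamma)\}$. Below the respective threshold no estimator is uniformly root-$n$ consistent. In both models we find the minimax rate exponent for every $\kappa>0$.

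**Keywords:** Bias correction; Density function; Minimax rate; Quantile regression; Single-index; Spacings.

## 1 Introduction

Tumors differ so much in size and position that images from different patients cannot be compared pixel by pixel. One remedy is to summarize each tumor by the density of its pixel intensities. Zhou et al. (2022) apply the log quantile density (LQD) transformation of Petersen & Müller (2016) to these densities and model a conditional quantile of the resulting curve by $g(x^\top\beta(s))$, with an unknown link $g$. Their main result, Theorem 1, is a uniform Bahadur representation and a Gaussian limit for an estimator of $\beta(s)$. Liu, Li & Morris (2020) give results of this type for linear models with observed curves, and Ma & He (2016) treat single-index quantile regression with a scalar response.

The densities themselves are never observed. Zhou et al. (2022) add the density estimation error to the model error and assume that the sum has conditional $\tau$-th quantile zero. Smoothing bias and sampling noise both move quantiles, so this assumption does not follow from a model for the true densities.

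Two kinds of approaches address such first-stage errors. The first reconstructs each curve and carries the reconstruction error into the final bound (Petersen & Müller 2016, Han, Müller & Park 2020). With $N$ pixels and smoothness $\alpha$, this error has order $N^{-\alpha/(2\alpha+1)}$. Making it $o(n^{-1/2})$ requires $N\gg n^{1+1/(2\alpha)}$.

The second kind removes bias and lets the noise average out over subjects. Jochmans & Weidner (2024) correct the leading bias in quantiles of a scalar latent variable whose measurement noise has a parametric rate. Closest to our sampling scheme, Bourarach, Heck & Patilea (2026) find exact minimax rates for the mean and covariance of random quantile functions. Their targets are linear and quadratic in the latent curve. Our score is a discontinuous function of the derivative of that curve at a point, and it contains an unknown link. We know of no previous sharp sampling requirement for this problem.

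This paper establishes the conclusions of Theorem 1 of Zhou et al. (2022) for the true densities, using a new estimator, and shows that the number of pixels it needs has the smallest possible exponent. Let $N=\lceil n^\kappa\rceil$. Under the assumptions of Section 3, which include curve smoothness $\alpha\ge1$ and distributional smoothness $\gamma\ge2$, the thresholds for $\kappa$ are as follows.

| Setting | Threshold | $\alpha=\gamma=2$ |
|---|---|---|
| Negligible reconstruction error | $1+1/(2\alpha)$ | $5/4$ |
| This paper, heteroscedastic errors (sharp) | $\max\{1/\alpha,\ (2\alpha+1)/(2\alpha\gamma)\}$ | $5/8$ |
| This paper, error law free of $x$ (sharp) | $1/\alpha$ | $1/2$ |

## 2 Methods

### 2.1 Model for the true densities

Let $(x_i,f_i)$, $i=1,\dots,n$, be independent copies of $(x,f)$. Here $x\in\mathbb R^p$ with $p\ge2$, and $f$ is a positive density on a compact interval that may vary between subjects. Given these pairs, the pixels $\nu_{i1},\dots,\nu_{iN}$ are independent draws from $f_i$, where $N=\lceil n^\kappa\rceil$. We observe only the covariates and the pixels. Surplus pixels may be discarded.

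Write $Q$ for the quantile function of $f$, $q=Q'$ for its quantile density, and $y=\log q$ for its LQD curve. On a nondegenerate compact interval $\mathcal S\subseteq[0,1]$, the model is
$$
y(s)=g(x^\top\beta(s))+\eta(s),\qquad \mathbb P\{\eta(s)\le0\mid x\}=\tau ,\tag{1}
$$
where $\tau\in(0,1)$ and $\beta(s)\in\Theta=\{\theta:|\theta|=1,\ \theta_1\ge0\}$. Put
$$
z_s=x^\top\beta(s),\quad m_s(x)=g(z_s),\quad F_s(t\mid x)=\mathbb P\{y(s)\le t\mid x\},\quad w_s(x)=F_s'(m_s(x)\mid x).
$$

The norm $\|\cdot\|_{C^\alpha}$ is the sum of the supremum norms of the derivatives up to order $\ell=\lceil\alpha\rceil-1$ and the $(\alpha-\ell)$-Hölder seminorm of the $\ell$-th derivative. A known constant $L$ bounds the norms that appear in the assumptions.

### 2.2 Estimation procedure

The procedure has three steps: (i) estimating $q$ at several resolutions; (ii) constructing a nearly unbiased substitute for $\mathbb I\{y(s)\le t\}$; and (iii) minimizing the corresponding check loss.

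Choose exponents
$$
0<a<\kappa\alpha/2,\qquad a\le0.51,\qquad 0<a'<\kappa\alpha/(2\alpha+1),\qquad a'\le a/2, \tag{2}
$$
and set $\delta=n^{-a}$ and $b=n^{-a'}$. Then fix $\epsilon\in(0,0.02]$ so small that $\sigma=bn^{-2\epsilon}$ satisfies
$$
\delta\le\sigma\le n^{-8\alpha\epsilon},\qquad \sigma^{-2-1/\alpha}\le n^\kappa. \tag{3}
$$
Let $J$ be the least nonnegative integer with $2^JN\delta^{1/\alpha}\sigma^2\ge1$, and put
$$
h_j=2^{J-j}\delta^{1/\alpha},\qquad B=2^{J/2},\qquad R=\lceil1/\epsilon\rceil .
$$

In step (i), split the pixels of a subject into blocks $0,\dots,R$ of size $M=\lfloor N/(R+1)\rfloor$. Within a block, form the scaled spacings $D_k=(M+1)(\nu_{(k+1)}-\nu_{(k)})$, $1\le k<M$. Let $V_k\sim\mathrm{Beta}(k+1,M-k+1)$ and $\mathbf p(u)=(\{(u-s)/h\}^l)_{l=0}^{\ell}$. With $I=\{1\le k<M:|k/M-s|\le h\}$, define
$$
\hat q_h(s)=e_1^\top\Gamma^{-1}\sum_{k\in I}\mathbf p(k/M)D_k,\qquad 
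\Gamma=\sum_{k\in I}\mathbf p(k/M)\,\mathbb E\,\mathbf p(V_k)^\top. \tag{4}
$$
The beta moments make (4) exactly unbiased when $q$ is a polynomial of degree at most $\ell$. This is a local version of the order-statistic identity behind L-moments (Hosking 1990, Bourarach et al. 2026).

In step (ii), a superscript denotes the block and we suppress $s$. Let $\tilde q$ be the projection of $\hat q^{(0)}_{h_0}$ onto $[e^{-L},e^L]$. For $1\le l,k\le R$ and $1\le j\le J$, set
$$
\Delta^{(l)}_0=\hat q^{(l)}_{h_0}-\tilde q,\qquad 
\Delta^{(l)}_j=\hat q^{(l)}_{h_j}-\hat q^{(l)}_{h_{j-1}},\qquad 
T_k=\sum_{j_1+\dots+j_k\le J}\ \prod_{l=1}^k\Delta^{(l)}_{j_l},
$$
where the indices $j_l$ are nonnegative. Let $\bar T_k$ be the projection of $T_k$ onto $[-Bb^k,Bb^k]$.

Take $K\in C_c^\infty(-1,1)$ with $\int K=1$ and $\int u^lK(u)\,du=0$ for integers $1\le l<\gamma$. Put $\phi_t(v)=\int_{-\infty}^{(t-\log v)/b}K(u)\,du$. The corrected indicator is
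$$
H(s,t)=\phi_t(\tilde q)+\sum_{k=1}^R\frac{\phi_t^{(k)}(\tilde q)}{k!}\,\bar T_k. \tag{5}
$$
Taylor correction with independent blocks is a known device (see Koltchinskii & Li 2023). So is the omission of products in which several factors have fine resolution (Kerkyacharian & Picard 1996, Robins et al. 2008). In our setting the correction can be as large as $B$, but it is nonzero only with probability $O(b)$. The constraint $j_1+\dots+j_k\le J$ is what allows a choice of $B$ with $bB^2\to0$.

In step (iii), let $\mathcal S_n$ be an equally spaced grid of $n$ points spanning $\mathcal S$, and let $\mathcal G=\{\bar g:\|\bar g\|_{C^2[-1,1]}\le2L\}$. For $s\in\mathcal S_n$, take a measurable minimizer
$$
(\hat\beta(s),\hat g_s)\in\mathop{\rm argmin}_{\theta\in\Theta,\ \bar g\in\mathcal G}\ \sum_{i=1}^n\int_0^{\bar g(x_i^\top\theta)}\{H_i(s,t)-\tau\}\,dt. \tag{6}
$$
One exists by compactness. Extend $\hat\beta$ to $\mathcal S$ by using the nearest grid point. If $H_i$ were the exact indicator, (6) would be the usual check loss up to an additive constant.

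### 2.3 Inference procedure

We use subsampling (Politis & Romano 1994). Form $\lceil\log n\rceil$ disjoint groups of $n'=\lfloor n/\lceil\log n\rceil\rfloor$ subjects. In group $k$, compute $\hat\beta^{(k)}$ as above with $n'$ in place of $n$. Let $\hat C$ be the empirical $(1-\alpha_0)$-quantile of the values $\sqrt{n'}\sup_s|\hat\beta^{(k)}(s)-\hat\beta(s)|$. The simultaneous confidence region is
$$
\Big\{\bar\beta:\ \sup_{s\in\mathcal S}\sqrt n\,|\hat\beta(s)-\bar\beta(s)|\le\hat C\Big\}. \tag{7}
$$

## 3 Asymptotic properties

Fix $\alpha\ge1$ and $\gamma\ge2$. The assumptions and all proofs are in the Supplementary Material. Assumptions 1–5 bound $y$ in $C^\alpha$, $F_s(\cdot\mid x)$ in $C^\gamma$ and $g$ in $C^2$. They also require a positive error density at zero, bounded covariates, and a regular, identified index. Assumption 6 says that the law of $\eta(s)$ given $x$ does not depend on $x$. No assumption concerns a density estimation error.

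Let $\mathcal P_1$ be the class of laws satisfying (1) and Assumptions 1–5, and let $\mathcal P_0$ be the subclass that also satisfies Assumption 6. Define
$$
\rho_0=\frac\alpha2,\qquad \rho_1=\min\Big\{\frac\alpha2,\frac{\alpha\gamma}{2\alpha+1}\Big\},
$$
$$
\mu_s(z)=\frac{\mathbb E(w_sx\mid z_s=z)}{\mathbb E(w_s\mid z_s=z)},\qquad 
A_s(x)=g'(z_s)\{x-\mu_s(z_s)\},\qquad \Sigma(s)=\mathbb E(w_sA_sA_s^\top).
$$
Write $\Sigma^+$ for the Moore–Penrose inverse and $\psi_\tau(u)=\tau-\mathbb I(u\le0)$.

**Theorem 1.** *Let $\kappa>0$ and let the tuning satisfy (2) and (3). Put $\bar\delta=\delta$ for $\mathcal P_0$ and $\bar\delta=\delta+b^\gamma$ for $\mathcal P_1$. For $k=0,1$ the following hold.*

*(i) Uniform Bahadur representation. Uniformly over $\mathcal P_k$,*
$$
\sup_{s\in\mathcal S}\Big|\hat\beta(s)-\beta(s)-\Sigma(s)^+\frac1n\sum_{i=1}^nA_s(x_i)\psi_\tau(\eta_i(s))\Big|
=O_p(\bar\delta+n^{-1/2-\epsilon/2}). \tag{8}
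$$

*(ii) Weak convergence. If $\sqrt n\,\bar\delta\to0$, then under each law in $\mathcal P_k$, $\sqrt n(\hat\beta-\beta)\Rightarrow\mathbb G$ in $\ell^\infty(\mathcal S)^p$. The limit is centered Gaussian with covariance*
$$
\Sigma(s)^+\,\mathbb E\big[A_sA_{s'}^\top\{\mathbb P(\eta(s)\le0,\eta(s')\le0\mid x)-\tau^2\}\big]\,\Sigma(s')^+ .
$$

*(iii) Sampling requirement. For every $\epsilon'>0$, a single choice of tuning gives*
$$
\sup_{s\in\mathcal S}|\hat\beta(s)-\beta(s)|=O_p(n^{-1/2}+n^{-\kappa\rho_k+\epsilon'})
$$
*uniformly over $\mathcal P_k$ for both $k$. If $\kappa>1/(2\rho_k)$, the tuning can be chosen so that $\sqrt n\,\bar\delta\to0$.*

Under Assumption 6, $w_s$ is the error density $f_\eta(0;s)$. In the notation of Zhou et al. (2022) we then have $A_s(x_i)=\mathbf A_i(s)$ and $\Sigma(s)=f_\eta(0;s)\mathbb E\mathbf B_i(s)$. So (8) has the form of their representation, now for the true densities and with an explicit remainder. Two details differ from their display (14). The scalar factor is $1/f_\eta(0;s)$, which agrees with their covariance formula. The inverse is a generalized one, because $\beta(s)^\top A_s=0$. Directly observed curves are also covered: put $\hat q_h=q$ and take $\kappa$ large.

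The next theorem shows that neither exponent can be improved.

**Theorem 2.** *Let $s_0$ be the midpoint of $\mathcal S$, and let $L$ exceed a constant depending only on $(\alpha,\gamma,\tau,p,\mathcal S)$. For $k=0,1$, every $\kappa>0$ and every $a_0>\min\{1/2,\kappa\rho_k\}$,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_k}P\{|\tilde\beta(s_0)-\beta(s_0)|\ge n^{-a_0}\}\ge\tfrac12,
$$
*where the infimum is over all estimators. If $\mathcal S\ne[0,1]$, this remains true when every density is required to have support $[0,1]$.*

The minimax exponent is therefore $\min\{1/2,\kappa\rho_k\}$. Two separate obstacles produce it.

* The quantile level of a pixel is known only to within $N^{-1/2}$. This hides the phase of faster oscillations of $\beta$, and gives the term $N^{-\alpha/2}$.
* Features of an individual curve of height below $N^{-\alpha/(2\alpha+1)}$ cannot be resolved. They can move a quantile by the $\gamma$-th power of that height.

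Under Assumption 6 the second obstacle disappears, because smoothing shifts the quantile by the same amount for all $x$ and the link absorbs the shift.

**Corollary 1.** *Under the conditions of Theorem 1(ii), the coverage probability of (7) tends to $1-\alpha_0$.*

## 4 Discussion

For $\alpha>1$, root-$n$ simultaneous inference on the true coefficient functions is possible with fewer pixels per subject than there are subjects. The limit is the same as with observed densities.

Our results identify exponents. They do not settle logarithmic factors or the boundary case $\kappa=1/(2\rho_k)$. For $\mathcal S=[0,1]$, the lower bound uses subject-specific supports. The estimator needs the smoothness constants and a global minimizer of (6), and we have not studied its numerical performance. We make no claim about the empirical likelihood estimator of Zhou et al. (2022). Our comparison is with their main text, since their supplementary list of technical assumptions was not available to us. Spatial dependence among pixels remains an important open extension.

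## SUPPLEMENTARY MATERIAL

### S1 Assumptions

The following hold for all $s\in\mathcal S$ and all $x$ in the support of the covariates.

1. $\|y\|_{C^\alpha[0,1]}\le L$ almost surely.
2. $\|F_s(\cdot\mid x)\|_{C^\gamma(\mathbb R)}\le L$ and $w_s(x)\ge1/L$.
3. $|x|\le1$, $\|g\|_{C^2[-1,1]}\le L$, and $z_s$ has a density of total variation at most $L$ on $\mathbb R$.
4. $\beta$ is $L$-Lipschitz and $\beta_1(s)\ge1/L$. A version of $\mu_s(z)$ is bounded by $L$ and $L$-Lipschitz on $\mathcal S\times[-1,1]$.
5. $v^\top\Sigma(s)v\ge|v|^2/L$ for $v\perp\beta(s)$, and $\mathbb E\,\mathrm{Var}\{m_s(x)\mid x^\top\theta\}\ge|\theta-\beta(s)|^2/L$ for $\theta\in\Theta$.
6. (For $\mathcal P_0$ only.) The law of $\eta(s)$ given $x$ does not depend on $x$.

Throughout, $n$ is large. The positive constants $c,C,C_r$ do not depend on $n,s,t,x$ or the law in the class, and $\|\cdot\|_r$ is the $L^r$ norm.

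### S2 The corrected indicator

The tuning implies $J=O(\log n)$, $Nh_J^2\to\infty$, and
$$
h_0^\alpha\le C\sigma,\qquad (Nh_j)^{-1/2}\le2^{j/2}\sigma,\qquad bB^2\le2n^{-2\epsilon}. \tag{9}
$$
The middle bound is the definition of $J$. If $J=0$, the other two follow from (3). If $J\ge1$, minimality gives $h_0\le2/(N\sigma^2)\le2\sigma^{1/\alpha}$. It also gives $B^2=h_0/h_J\le2N^{-1/2}\sigma^{-2}\le2\sigma^{-1+1/(2\alpha)}$, and (3) then yields the last bound.

**Lemma 1.** *If $h\le1/2$ and $Mh^2$ exceeds a constant, then for $s\in[0,1]$ and $r\ge2$, conditionally on $(x,f)$,*
$$
|\mathbb E\hat q_h(s)-q(s)|\le Ch^\alpha,\qquad \|\hat q_h(s)-q(s)\|_r\le C_r\{h^\alpha+(Mh)^{-1/2}\}.
$$

*Proof.* Write $\nu_{(k)}=Q(U_{(k)})$ with uniform order statistics. By beta moment bounds, each of $U_{(k)}$, $U_{(k+1)}$ and $V_k$ is within $C_rM^{-1/2}$ of $k/M$ in $L^r$.

Hence $|I|^{-1}\Gamma$ differs by $O((Mh^2)^{-1/2})$ from $|I|^{-1}\sum_I\mathbf p(k/M)\mathbf p(k/M)^\top$. The latter is uniformly positive definite, being a Riemann sum for the Gram matrix of monomials on an interval containing $[0,1]$ or $[-1,0]$. So $\hat q_h=\sum_Ic_kD_k$ with $|I|\asymp Mh$, $|c_k|\le C/(Mh)$ and $\sum_Ic_k\mathbb E\mathbf p(V_k)=e_1$.

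Next,
$$
\mathbb ED_k=(M+1)\int_0^1q(u)\binom Mku^k(1-u)^{M-k}du=\mathbb Eq(V_k).
$$
Since $\|q\|_{C^\alpha}\le C$, Taylor expansion at $s$ bounds the bias by $C\sum_I|c_k|\,\mathbb E|V_k-s|^\alpha\le Ch^\alpha$.

For the fluctuation, write $(M+1)(U_{(k+1)}-U_{(k)})=E_k/\bar E$, where $E_0,\dots,E_M$ are independent standard exponentials with average $\bar E$. Since $q$ is Lipschitz and $\|\bar E-1\|_{2r}\le C_rM^{-1/2}$, Hölder's inequality gives $\|D_k-q(k/M)E_k\|_r\le C_rM^{-1/2}$. The Marcinkiewicz–Zygmund inequality gives $\|\sum_Ic_kq(k/M)(E_k-1)\|_r\le C_r(Mh)^{-1/2}$. Thus $\hat q_h$ is within $C_r(Mh)^{-1/2}$ of a constant in $L^r$, and therefore within twice that distance of its mean. ∎

Put $\tilde y=\log\tilde q$ and $F_s^b(t\mid x)=\int K(u)F_s(t-bu\mid x)\,du$. Then $|F_s^b-F_s|\le Cb^\gamma$.

**Lemma 2.** *Uniformly in $s,t,x$:*

(a) $|H(s,t)-\mathbb I(\tilde y\le t)|+b|\partial_tH(s,t)|\le CB\,\mathbb I(|\tilde y-t|\le b)$, *and* $\mathbb P(|\tilde y-t|\le2b\mid x)\le Cb$;

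(b) $\mathbb E[\{H(s,t)-\mathbb I(y(s)\le t)\}^2\mid x]\le Cn^{-2\epsilon}$;

(c) $|\mathbb E\{H(s,t)\mid x\}-F_s^b(t\mid x)|\le C\delta$.

*Proof.* On $[e^{-L},e^L]$, a derivative of $\phi_t(v)$ in $(t,v)$ of total order $k\ge1$ is bounded by $Cb^{-k}\mathbb I(|t-\log v|\le b)$. Together with $|\bar T_k|\le Bb^k$, this proves the first part of (a).

By Lemma 1 and (9), conditionally on $(x,f)$,
$$
\|\tilde q-q\|_r\le C_r\sigma,\qquad \|\Delta_j^{(l)}\|_r\le C_r2^{j/2}\sigma. \tag{10}
$$
Taking $r$ large gives $\mathbb P(|\tilde y-y(s)|>b\mid x)\le C/n$. The second part of (a) follows because $y(s)$ has a bounded conditional density. Part (b) follows from (9) and
$$
|H-\mathbb I(y(s)\le t)|\le CB\,\mathbb I(|\tilde y-t|\le b)+\mathbb I(|\tilde y-y(s)|>b).
$$

For (c), note that $\mathbb E\{\phi_t(q)\mid x\}=F_s^b(t\mid x)$. We bound three errors.

*Projection of $T_k$.* By (10), Hölder's inequality and the constraint $\sum j_l\le J$,
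$$
\|T_k\|_r\le C_r(J+1)^k\sigma^kB\le C_rn^{-\epsilon}Bb^k .
$$
So $\mathbb E(|T_k-\bar T_k|\mid x)\le C_rBb^kn^{-r\epsilon}$. With $r$ large, replacing $\bar T_k$ by $T_k$ changes the mean of $H$ by $O(\delta)$.

*Taylor remainder.* The order-$R$ expansion of $\phi_t(q)$ at $\tilde q$ has mean absolute remainder at most $C(\sigma/b)^{R+1}\le C\delta$.

*Omitted products.* Condition on $(x,f)$ and block 0. Let $d_j$ be the conditional mean of $\Delta_j^{(l)}$ for $0\le j\le J$, and let $d_{J+1}=q-\mathbb E(\hat q_{h_J}\mid f)$. Then $\sum_{j=0}^{J+1}d_j=q-\tilde q$. Independence of the blocks gives
$$
(q-\tilde q)^k-\mathbb E(T_k\mid x,f,\text{block }0)=\sum_{\substack{0\le j_l\le J+1\\ j_1+\dots+j_k>J}}\ \prod_{l=1}^kd_{j_l}. \tag{11}
$$
Let $Z=1+|\tilde q-q|/\sigma$, which has bounded moments of every order. Lemma 1 gives $|d_j|\le Ch_0^\alpha2^{-j\alpha}$ for $j\ge1$, and $|d_j|\le CZ\sigma2^{-j\alpha}$ for all $j$.

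Each product in (11) has a factor with $j_l\ge1$. Apply the first bound to that factor and the second to the others. As $h_0^\alpha2^{-J\alpha}=\delta$, the absolute value of (11) is at most $C\delta$ for $k=1$, and at most $C\delta(J+2)^k(Z\sigma)^{k-1}$ for $k\ge2$. The resulting bias is at most
$$
\frac{C\delta}b\,\mathbb E\Big[\mathbb I(|\tilde y-t|\le b)\Big\{1+\sum_{k=2}^R(J+2)^k(Zn^{-2\epsilon})^{k-1}\Big\}\Bigm|x\Big].
$$
On $\{Z\le n^\epsilon\}$ the expression in braces is bounded, and (a) gives $C\delta$. The complementary event contributes less than any power of $1/n$. ∎

### S3 Proofs of Theorem 1 and Corollary 1

Let $\mathbb P_n$ be the empirical measure of the subjects and $P$ its expectation. Norms and $P$-integrals of estimated functions are taken with the estimate held fixed. We use three facts from van der Vaart & Wellner (1996).

* Balls of $C^2[-1,1]$ and $C^1[-1,1]$ have supremum-norm entropy $O(u^{-1/2})$ and $O(u^{-1})$ at radius $u$ (Theorem 2.7.1).
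* A class with a finite $L^2$ bracketing integral is Donsker (Section 2.5.2).
* If all $\mathsf f\in\mathcal F$ satisfy $\|\mathsf f\|_2<\varrho$ and $\|\mathsf f\|_\infty\le B'$, then (Lemma 3.4.2)
$$
\mathbb E\sup_{\mathcal F}\sqrt n|(\mathbb P_n-P)\mathsf f|\le C\Big(\mathcal I+\frac{\mathcal I^2B'}{\varrho^2\sqrt n}\Big),\qquad 
\mathcal I=\int_0^\varrho\sqrt{1+\log N_{[\,]}(u,\mathcal F,L^2)}\,du. \tag{12}
$$

**Step 1: the linear term.** Put $\Lambda_s=\Sigma(s)^+A_s\psi_\tau(\eta(s))$, which is bounded and centered.

The paths of $y$ are Lipschitz, so $|F_s-F_{s'}|\le C|s-s'|$. The conditional densities are Lipschitz in $t$, so comparing difference quotients gives $|F_s'-F_{s'}'|\le C|s-s'|^{1/2}$. Hence $w_s$, $\Sigma(s)$ and $\Sigma^+=(\Sigma+\beta\beta^\top)^{-1}-\beta\beta^\top$ are $1/2$-Hölder in $s$. Also $A_s$ and $\eta(s)$ are Lipschitz in $s$. Therefore
$$
\sup_{|s'-s|\le u}|\Lambda_{s'}-\Lambda_s|\le Cu^{1/2}+C\,\mathbb I(|\eta(s)|\le Cu),
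$$
and the right side has $L^2$ norm at most $Cu^{1/2}$.

The class $\{\Lambda_s\}$ thus has polynomial bracketing numbers and is Donsker. By (12), $\sup_s|\mathbb P_n\Lambda_s|=O_p(n^{-1/2})$. Again by (12), moving $s$ to its nearest grid point changes $\mathbb P_n\Lambda_s$ by $O_p(\log n/n)$ uniformly. It changes $\beta(s)$ by $O(1/n)$. So it suffices to prove (8) on $\mathcal S_n$. All bounds below are uniform on this grid, and we often omit $s$.

**Step 2: a working target.** For $\mathcal P_1$, put $F^*=F$ and $g^*=g$.

For $\mathcal P_0$, put $F^*=F^b$. Both $F$ and $F^b$ are then functions of $t-m(x)$ alone. They differ by $O(b^2)$, and their derivatives differ by $O(b)$. Hence there is a constant $c_s=O(b^2)$ with $F^b(m(x)+c_s\mid x)=\tau$ for all $x$. Put $g^*=g+c_s$.

In both cases let $m^*=g^*(z_s)$. Then $\|g^*\|_{C^2}\le3L/2$, $\|F^*\|_{C^2}\le C$, and
$$
|\mathbb E(H\mid x)-F^*|\le C\bar\delta,\qquad F^*(m^*\mid x)=\tau,\qquad F^{*\prime}(m^*\mid x)=\varkappa_sw_s(x), \tag{13}
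$$
where $\varkappa_s=1+O(b)$ is nonrandom. Moreover,
$$
\{F^*(t\mid x)-\tau\}/(t-m^*)\ge c\qquad\text{for }|t|\le2L,\ t\neq m^*. \tag{14}
$$
Near $m^*$ this follows from the lower bound on the derivative. Elsewhere it follows from the monotonicity of $F$ and $\|F^*-F\|_\infty\to0$.

**Step 3: a preliminary rate.** The class $\mathcal M=\{\bar g(x^\top\theta):\bar g\in\mathcal G,\theta\in\Theta\}$ has supremum-norm entropy $O(u^{-1/2})$. For $\bar m\in\mathcal M$, put $\mathcal L_{\bar m}=\int_{m^*}^{\bar m}(H-\tau)\,dt$. By (13) and (14),
$$
P\mathcal L_{\bar m}\ge c\|\bar m-m^*\|_2^2-C\bar\delta\|\bar m-m^*\|_2 .
$$
Lemma 2(a) gives $|\mathcal L_{\bar m}|\le C(1+bB)\le C$. Lemma 2(b) gives $\mathbb E(H^2\mid x)\le C$. By Minkowski's inequality, $\|\int_{m_1}^{m_2}|H-\tau|\,dt\|_2\le C\|m_2-m_1\|_2$ for any functions $m_1\le m_2$ of $x$.

Hence $\|\mathcal L_{\bar m}\|_2\le C\|\bar m-m^*\|_2$. The class of these losses, over all grid points, has bracketing entropy $O(u^{-1/2}+\log n)$. For $\varrho\ge n^{-2/5}$, (12) gives
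$$
\mathbb E\sup_{s,\ \|\bar m-m_s^*\|_2\le\varrho}|(\mathbb P_n-P)\mathcal L_{\bar m}|\le C\varrho n^{-2/5}.
$$

Let $\hat m=\hat g(x^\top\hat\beta)$ and $r_n=n^{-2/5}+\bar\delta$. Since $\mathbb P_n\mathcal L_{\hat m}\le0$, Markov's inequality shows that, for large $j$, the event that $\|\hat m-m^*\|_2\in(2^{j-1}r_n,2^jr_n]$ for some $s$ has probability at most $C2^{-j}$. Summing over $j$ and using Assumption 5,
$$
\|\hat m-m^*\|_2+|\hat\beta-\beta|+\|(\hat g-g^*)(z_s)\|_2=O_p(r_n). \tag{15}
$$
If $\bar\delta\ge n^{-2/5}$, this proves (8). From now on we may take $r_n=n^{-2/5}$. We work on an event, of probability arbitrarily close to one, on which (15) holds with a fixed constant.

**Step 4: the derivative of the link.** Let $e=\hat g-g^*$, and partition $[-1,1]$ into intervals $I$ of equal length $l\asymp r_n^{2/3}$. On each interval $e$ is affine up to $O(l^2)$, so $\int_Ie'^2\le C(l^{-2}\int_Ie^2+l^3)$.

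Bound the density of $z_s$ on $I$ by its infimum plus its oscillation. The oscillations sum to at most $L$, and $e'$ is bounded. Thus
$$
\|e'(z_s)\|_2^2\le C(l^{-2}r_n^2+l^2+l)\le Cr_n^{2/3}. \tag{16}
$$
It follows that $\hat m-m^*=e(z_s)+g'(z_s)x^\top(\hat\beta-\beta)$ up to an error of $L^2$ norm $O(r_n^{4/3})$. Since $\mathbb E(wA\mid z_s)=0$,
$$
P\{w(\hat m-m^*)A\}=\Sigma(\hat\beta-\beta)+O(n^{-8/15}). \tag{17}
$$

**Step 5: an empirical process bound.** Consider functions $\{\tau-H(s,\bar m(x))\}U(x)$, and differences of two such functions. Here $s\in\mathcal S_n$, $\bar m\in\mathcal M$, and for each $s$ the factor $U$ ranges over a uniformly bounded class with supremum-norm entropy $O(1/u)$.

If $\|\bar m-m_1\|_\infty\le bu\le b$, then Lemma 2(a) gives
$$
|H(s,\bar m)-H(s,m_1)|\le CBu\,\mathbb I(|\tilde y-m_1|\le2b).
$$
The right side has $L^2$ norm at most $Cu$. So the bracketing entropy is $O((bu)^{-1/2}+u^{-1})$, where the first term absorbs $\log n$. This gives $\mathcal I\le C(b^{-1/4}\varrho^{3/4}+\varrho^{1/2})$.

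By (2) and (9), $b\ge n^{-0.255}$ and the envelope is $CB\le Cn^{0.1275}$. Put $\lambda=n^{-0.11}$. Then (12) yields
$$
\sup_{\|\mathsf f\|_2\le Cn^{-1/4}}|(\mathbb P_n-P)\mathsf f|=O_p(n^{-0.62}),\qquad 
\sup_{\|\mathsf f\|_2\le C\lambda}|(\mathbb P_n-P)\mathsf f|=O_p(n^{-0.518}). \tag{18}
$$

**Step 6: the score equation.** Write $\mathbb S(U)=\mathbb P_n[\{\tau-H(s,\hat m)\}U]$ and $\hat\Pi=\mathrm{Id}-\hat\beta\hat\beta^\top$. Since $\hat\beta_1>0$ and $\mathcal G$ is convex, the first-order conditions for (6) are
$$
\mathbb S\{\hat\Pi\,\hat g'(x^\top\hat\beta)x\}=0,\qquad \mathbb S\{(\bar g-\hat g)(x^\top\hat\beta)\}\le0\quad\text{for all }\bar g\in\mathcal G. \tag{19}
$$

Extend the Lipschitz function $g'\mu_s$ constantly outside $[-1,1]$ and mollify it at scale $\lambda$. The result $\varphi$ satisfies $\|\varphi-g'\mu_s\|_\infty\le C\lambda$, $\|\varphi\|_{C^1}\le C$ and $\|\varphi\|_{C^2}\le C/\lambda$. Define
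$$
\hat A=\hat\Pi\{\hat g'(x^\top\hat\beta)x-\varphi(x^\top\hat\beta)\},\qquad \hat U=(g^*-\hat g)(x^\top\hat\beta).
$$
Both lie in classes allowed in Step 5. By (15), (16) and $\beta^\top A=0$, we have $\|\hat A-A\|_2\le C\lambda$ and $\|\hat U\|_2\le Cr_n$.

For small $c$, each function $g^*\pm c\lambda\varphi_j$ belongs to $\mathcal G$. Using these in (19) gives $|\mathbb S(\hat A)|\le C\lambda^{-1}|\mathbb S(\hat U)|$. By (13), the $P$-integral corresponding to $\mathbb S(\hat U)$ is $O(r_n^2)$. The first bound in (18) then gives $\mathbb S(\hat U)=O_p(n^{-0.62})$, and so
$$
\mathbb S(\hat A)=O_p(n^{-0.51}). \tag{20}
$$

**Step 7: linearization.** Lemma 2(a) gives $\mathbb E\{(\partial_tH)^2\mid x\}\le CB^2/b\le Cb^{-2}$. Hence $\|H(s,\hat m)-H(s,m^*)\|_2\le Cr_n/b\le C\lambda$. By the second bound in (18),
$$
\mathbb S(\hat A)=(\mathbb P_n-P)[\{\tau-H(s,m^*)\}A]+P[\{\tau-H(s,\hat m)\}\hat A]+O_p(n^{-0.518}).
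$$

Consider the first term. By Lemma 2(b) and $|m^*-m|\le Cb^2$, the variable $H(s,m^*)-\mathbb I(\eta(s)\le0)$ has second moment $O(n^{-2\epsilon})$. It is bounded by $CB$. Bernstein's inequality and a union bound over $\mathcal S_n$ show that the first term equals $\mathbb P_n\{A\psi_\tau(\eta(s))\}+O_p(n^{-1/2-\epsilon/2})$.

By (13), the second term equals $-\varkappa_sP\{w(\hat m-m^*)A\}+O(\bar\delta+r_n\lambda)$, and $r_n\lambda=n^{-0.51}\le\bar\delta$. Combining this with (17) and (20),
$$
\varkappa_s\Sigma(\hat\beta-\beta)=\mathbb P_n\{A\psi_\tau(\eta(s))\}+O_p(\bar\delta+n^{-1/2-\epsilon/2}).
$$
Now $\Sigma^+\Sigma=\mathrm{Id}-\beta\beta^\top$ and $\beta^\top(\hat\beta-\beta)=-|\hat\beta-\beta|^2/2=O(r_n^2)$. Also $\varkappa_s-1=O(n^{-2\epsilon})$. This proves (i), and (ii) follows from Step 1.

For (iii), take $\epsilon'$ small and set
$$
a=\min\{0.51,\ \kappa\alpha/2-\epsilon'\},\qquad a'=\min\{a/2,\ \kappa\alpha/(2\alpha+1)-\epsilon'/\gamma\}.
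$$
Because $\gamma\ge2$, this gives $\bar\delta\le C(n^{-0.51}+n^{-\kappa\rho_k+\epsilon'})$ for both $k$. ∎

*Proof of Corollary 1.* Replacing $\hat\beta$ by $\beta$ changes every group statistic by at most $\sqrt{n'}\sup_s|\hat\beta-\beta|=o_p(1)$. After this replacement the statistics are independent and identically distributed, and their common law converges to that of $\sup_s|\mathbb G(s)|$. The norm of a nonzero, centered, tight Gaussian element has a continuous distribution function (Tsirelson 1975). The empirical distribution function therefore converges to it uniformly in probability, and Theorem 1(ii) gives the coverage. ∎

### S4 Proof of Theorem 2

**Lemma 3.** *Let $f_\vartheta$ be densities on a common bounded interval, bounded below by $c$, with bounded $\vartheta$-derivatives of every order. If $N\int(\partial_\vartheta^kf_\vartheta)^2\le C\varpi^{2k}$ for $1\le k\le r$, then $\|\partial_\vartheta^kf_\vartheta^{\otimes N}\|_1\le C_r\varpi^k$ for $1\le k\le r$.*

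*Proof.* By Leibniz's rule, $\partial^kf^{\otimes N}/f^{\otimes N}=\sum_SY_S$, summed over nonempty $S\subset\{1,\dots,N\}$ with $|S|\le k$. Each $Y_S$ is a sum of at most $C_r$ products $\prod_{l\in S}(\partial^{k_l}f/f)(\nu_l)$ with $k_l\ge1$ and $\sum k_l=k$. The factors are centered, so the $Y_S$ are orthogonal, and $\mathbb EY_S^2\le C_r\varpi^{2k}N^{-|S|}$. There are at most $N^j$ sets of size $j$. The Cauchy–Schwarz inequality finishes the proof. ∎

By Le Cam's two-point argument, it suffices to find two laws in the class whose values of $\beta(s_0)$ differ by at least $2n^{-a_0}$ and whose data distributions have total variation distance $o(1)$. We give one pair for each term in the exponent.

**Common setting.** Let $x$ be uniform on the unit ball, $g(z)=\log(4+z)$, $v=4+x_1$ and $Q(0)=0$. The coefficient functions have the form $\beta[d]=(\sqrt{1-d^2},d,0,\dots,0)^\top$, with $\|d\|_\infty\to0$ and $\|d\|_{C^\alpha}\le C$.

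Let $\xi$ be independent of $x$, with a $C^\infty$ density supported in $[-1/2,1/2]$. Choose it so that its distribution function satisfies $G(t)=\tau+t$ for $|t|\le t_0$, for some $t_0\in(0,1/4)$.

In each construction $w_s$ is a function of $z_s$ that is at least one. Hence $\mu_s(z)=z\beta(s)$, and Assumptions 3 and 4 and the first part of Assumption 5 hold. For the second part, the reflection $x'=2(x^\top\theta)\theta-x$ preserves both the law of $x$ and the value of $x^\top\theta$. Since $g'\ge1/5$, every function $\bar g$ satisfies
$$
2\|m_s-\bar g(x^\top\theta)\|_2\ge\|m_s(x)-m_s(x')\|_2\ge c|\beta-(\theta^\top\beta)\theta|=\tfrac c2|\theta-\beta|\,|\theta+\beta|,
$$
and $|\theta+\beta|\ge\beta_1\ge1/2$.

Below, $\epsilon>0$ is a new small constant and $r>1/\epsilon$ is an even integer.

**Case 1: $a_0>1/2$, in $\mathcal P_0$.** Take constant $\beta=\beta[\pm n^{-a_0}]$ and $\eta(s)\equiv-\log(1-\xi)$. The error density $f_\eta$ is smooth and compactly supported. It has finite Fisher information, because $f_\eta'^2\le2\|f_\eta''\|_\infty f_\eta$. Even with the densities observed, the squared Hellinger distance between the two samples is $O(n^{1-2a_0})\to0$.

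**Case 2: $a_0>\kappa\alpha/2$, in $\mathcal P_0$.** We show that the phase of a fast oscillation of $\beta$ cannot be detected.

Fix $u_0>0$ with $[s_0-3u_0,s_0+3u_0]\subset\mathcal S$. Let $\chi_0$ be smooth and supported in $[s_0-u_0,s_0+u_0]$, with $\chi_0(s_0)=1$. Let $\chi_1$ and $\chi_2$ rise smoothly from 0 to 1 on compact subsets of $(0,s_0-2u_0)$ and $(s_0+2u_0,1)$, respectively.

Let $Z_1,Z_2$ be independent of each other and of $(x,\xi)$, with a fixed smooth symmetric density $f_Z$. Take its support so small that $U(s)=Z_1\chi_1'(s)+Z_2\chi_2'(s)$ satisfies $|U|\le t_0$. With $h=N^{-1/2}n^{-\epsilon}$, define
$$
e^{\eta(s)}=\frac{1+U(s)}{1-\xi},\qquad \beta_\vartheta=\beta[d_\vartheta],\qquad d_\vartheta(s)=h^\alpha\chi_0(s)\cos\frac{s-s_0-\vartheta}h .
$$
The process $\eta$ is independent of $x$ and has smooth paths and smooth marginal laws. We have $\mathbb P\{\eta(s)\le0\}=\mathbb EG(-U(s))=\tau$, and its density at zero is $\mathbb E\{1+U(s)\}=1$. So all these laws lie in $\mathcal P_0$.

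The density $p_\vartheta$ of one subject's data is periodic in $\vartheta$ with period $2\pi h$. We claim that
$$
\|\partial_\vartheta^rp_\vartheta\|_1\le C_rN^{r/2}\qquad\text{for }|\vartheta|\le2\pi h. \tag{21}
$$

To prove this, put $\omega=(s-s_0-\vartheta)/h$ and write $x^\top\beta_\vartheta(s)=x_1+\mathcal E(s,\omega)$. All partial derivatives of $\mathcal E$ are $O(h^\alpha)$, and $\mathcal E=0$ for $|s-s_0|\ge u_0$. Let
$$
\mathcal D(\omega,\vartheta)=\int_{-\infty}^\omega\mathcal E(s_0+\vartheta+h\omega',\omega')\,d\omega' .
$$
The integrand is supported on an interval of length $2u_0/h$. Since $\alpha\ge1$, all partial derivatives of $\mathcal D$ are bounded. Integrating $q$ gives
$$
(1-\xi)Q(s)=v\{s+Z_1\chi_1(s)+Z_2\chi_2(s)\}+h\mathcal D(\omega,\vartheta).
$$

Change variables to $Z_1'=Z_1+\vartheta$ and $Z_2'=Z_2-\vartheta+h\mathcal D(\infty,\vartheta)/v$, and fix $(x,\xi,Z_1',Z_2')$. The pixel density $f_\vartheta$ then has support $[0,v(1+Z_1'+Z_2')/(1-\xi)]$, which does not depend on $\vartheta$. We bound its derivatives on two overlapping regions.

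* For $|s-s_0|<2u_0$,
$$
(1-\xi)Q(s)=v(s_0+Z_1')+h\{v\omega+\mathcal D(\omega,\vartheta)\},\qquad f_\vartheta(Q(s))=\frac{1-\xi}{v+\partial_\omega\mathcal D}.
$$
Fixing the intensity $Q(s)$ fixes $v\omega+\mathcal D(\omega,\vartheta)$, and $v+\partial_\omega\mathcal D\ge2$. By implicit differentiation, $\omega$ has bounded $\vartheta$-derivatives of every order, and hence so does $f_\vartheta$.

* For $|s-s_0|>u_0$, the term $\mathcal D$ equals $0$ or $\mathcal D(\infty,\vartheta)$. So $Q$ has bounded partial derivatives in $(s,\vartheta)$, with $\partial_sQ\ge c$. Implicit differentiation gives the same conclusion.

Lemma 3 thus applies with $\varpi=\sqrt N$. Given $(x,\xi)$, the density of $(Z_1',Z_2')$ is $f_Z(z_1-\vartheta)f_Z(z_2+\vartheta-h\mathcal D(\infty,\vartheta)/v)$, whose $\vartheta$-derivatives are bounded in $L^1$. Leibniz's rule, followed by integration over the latent variables, proves (21).

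Every derivative of a periodic function has mean zero over a period. Hence $\sup_\vartheta\|\partial^k_\vartheta p_\vartheta\|_1\le2\pi h\sup_\vartheta\|\partial^{k+1}_\vartheta p_\vartheta\|_1$ for $k\ge1$. Iterating and using (21),
$$
\|p_0-p_{\pi h}\|_1\le C_r(h\sqrt N)^r=C_rn^{-r\epsilon}=o(1/n).
$$
Finally, $|\beta_0(s_0)-\beta_{\pi h}(s_0)|=2h^\alpha\ge2n^{-a_0}$ for small $\epsilon$.

**Case 3: $a_0>\kappa\alpha\gamma/(2\alpha+1)$, in $\mathcal P_1$.** We use moment matching, as in Lepski, Nemirovski & Spokoiny (1999), arranged so that (1) holds exactly.

Put $h=(Nn^{2\epsilon})^{-1/(2\alpha+1)}$ and $\varsigma=h^\alpha$. Then $Nh\varsigma^2=n^{-2\epsilon}$, and $Nh\ge1$ for small $\epsilon$. Take $\Phi\in C_c^\infty(-1,1)$ with $|\Phi'|\le1$ and $\Phi'(0)=1$, and let $\chi(s)=\Phi'((s-s_0)/h)$. Take $W\in C_c^\infty(\mathbb R)$ with $\|W\|_{C^\gamma}\le1$ and $W(u)=c_Wu^r$ on $[-1,1]$, where $c_W>0$.

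Let $\zeta_j=j/r-1/2$ and $\pi_j=2^{-r}\binom rj$ for $0\le j\le r$. The signed weights $(-1)^j\pi_j$ at the points $\zeta_j$ annihilate polynomials of degree below $r$, and $c_r=\sum_j(-1)^j\pi_j\zeta_j^r>0$. Define
$$
d(s)=\tfrac12c_Wc_r\varsigma^\gamma\chi(s)^r,\qquad e(s)=x_1\{\sqrt{1-d(s)^2}-1\}.
$$
Note that $\|d\|_{C^\alpha}\le C_r\varsigma^{\gamma-1}\to0$.

Under $P_\pm$, an independent fair coin assigns each subject to one of two types. For the first type, $q(s)=v+\xi+2e(s)$. For the second,
$$
q(s)=v+\xi+\zeta\varsigma\chi(s),\qquad 
P_\pm(\zeta=\zeta_j\mid x,\xi)=\pi_j\{1\mp(-1)^jx_2\varsigma^{\gamma-1}W'(\xi/\varsigma)\}.
$$
The density of $\xi$ equals one wherever $W'(\xi/\varsigma)\ne0$. So for the second type, $P_\pm\{q(s)\le v+t\mid x\}$ equals
$$
\sum_j\pi_jG(t-\zeta_j\varsigma\chi(s))\ \mp\ x_2\varsigma^\gamma\sum_j(-1)^j\pi_jW(t/\varsigma-\zeta_j\chi(s)).
$$
This function of $t$ is bounded in $C^\gamma$ by a constant free of $r$. For $|t|\le\varsigma/2$ it equals $\tau+t\mp2x_2d(s)$.

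Averaging the two types gives $\tau+t-e(s)\mp x_2d(s)$ on this range. The $\tau$-th quantile of $q(s)$ is therefore exactly $v+e(s)\pm x_2d(s)=4+x^\top\beta[\pm d](s)$, and $w_s=4+z_s$. Since $2\le q\le6$ and $\|q\|_{C^\alpha}\le C$, both laws belong to $\mathcal P_1$.

For the second type, $Q(s)=(v+\xi)s+\zeta\varsigma h\Phi((s-s_0)/h)$, so the support does not depend on $\zeta$. Implicit differentiation in the variable $(s-s_0)/h$ shows that $\partial_\zeta^kf_\zeta$ is $O(\varsigma^k)$ and vanishes outside an interval of length $O(h)$. Hence
$$
N\int(\partial_\zeta^kf_\zeta)^2\le C_kNh\varsigma^{2k}\le C_kn^{-2k\epsilon}.
$$
Given $(x,\xi)$, the pixel laws under $P_+$ and $P_-$ differ by a bounded multiple of the $r$-th finite difference $\sum_j(-1)^j\pi_jf_{\zeta_j}^{\otimes N}$. Its $L^1$ norm is at most $\sup_\zeta\|\partial_\zeta^rf_\zeta^{\otimes N}\|_1$, which is $O(n^{-r\epsilon})=o(1/n)$ by Lemma 3. The separation $2d(s_0)\asymp\varsigma^\gamma$ exceeds $2n^{-a_0}$ for small $\epsilon$.

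Since $\mathcal P_0\subset\mathcal P_1$, the three cases prove the first assertion.

**Common support.** Suppose $\mathcal S\ne[0,1]$, and take a smooth probability density $\chi_3$ supported in $(0,1)\setminus\mathcal S$. In each case replace $q$ by $\{q+(20-\int_0^1q)\chi_3\}/20$, which is positive and integrates to one. On $\mathcal S$ this only subtracts $\log20$ from the link.

Given the variables held fixed in Cases 2 and 3, $\int_0^1q$ does not depend on $\vartheta$ or $\zeta$. So $Q$ is rescaled and gains a smooth term that is constant on $\mathcal S$ and free of these parameters. The derivative bounds are therefore unchanged. In Case 1 the new density is a fixed function of the old one, so the Hellinger bound also persists. ∎
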